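# Tracking Without Learning: Small-Noise Limits of On-Policy Adaptive Control for Linearizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how little probing noise is needed when a feedback linearizing controller is adapted online by policy gradients. Existing guarantees are informative only when the probing variance $\sigma^2$ is large compared with the sampling period $h$. We show that in the opposite regime the outcome is decided by the number of inputs, whatever the number of states or parameters. With one or two inputs, the variance of the gradient estimate acts as a feedback. The plant follows the trajectory of the exact linearizing controller, although the parameter error keeps a constant norm and nothing further is learned. This lasts down to $\sigma^2\asymp h^2$ for one input and $\sigma^2\asymp h/\log^3(1/h)$ for two. At the second threshold we find the limit law of the time of breakdown. With three or more inputs, breakdown is immediate once $\sigma^2\ll h$. We assume neither bounded iterates nor growth conditions on the plant.

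## I. Introduction

Learning controllers perturb their inputs to estimate gradients, and on a physical plant one wants these perturbations to be small. Westenbroek et al. [1] adapt a feedback linearization-based tracking controller with one policy-gradient step per sample. Assuming bounded states and parameters and persistent excitation, they bound the fluctuations of the errors by a multiple of $\sqrt\kappa$, where $\kappa=h/\sigma^2$. They also observe that reducing $\sigma^2$ below order $h$ does little for the bias.

What does the closed loop do if the noise is reduced anyway? The variance of the update then overwhelms its mean, and one expects failure. However, that variance vanishes to leading order where the controller is correct, so the parameters linger at values which produce the right input. Whether they keep finding such values is a question about the recurrence of a random walk. The dimension of this walk is the number $q$ of inputs.

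Specifically, we prove the following as $h\to0$ with $\sigma^2\ll h$. The breakdown statements require the nondegeneracy conditions given in the theorems.

| Inputs | Exact tracking in the limit | Breakdown |
|---|---|---|
| $q=1$ | $\sigma^2\gg h^2$ | $\sigma^2\ll h^2$ |
| $q=2$ | $\sigma^2\gg h/\log^3(1/h)$ | $\sigma^2\ll h/\log^3(1/h)$ |
| $q\ge3$ | never | always |

All proofs are in the Appendix.

### A. Related Work

The update in [1] is REINFORCE [2] with a one-step cost, and is closely related to single-measurement stochastic approximation [3]. The closest stability results are due to Lauand and Meyn [4], [5]. They show that the single-measurement recursion diverges with positive probability on a scalar quadratic, and they stabilize it with state-dependent probing. Han and Yang [6] study the noise-to-signal ratio of REINFORCE and observe collapse when exploration is small. These works optimize a fixed objective. They do not give a threshold depending on dimension, or a regime in which the variance produces tracking. The last stage of our breakdown proof uses the doubling mechanism of [5, Prop. 1], which also underlies the divergence of Euler schemes in [7].

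Adaptation by random changes which cease when the error vanishes goes back to Ashby [8], and stabilization by noise is well studied [9]. Engquist, Ren and Yang [10] prove that a diffusion whose intensity grows with the cost finds a fixed minimizer on a torus. Here the minimizer moves, its motion depends on the iterates, and the iterates can escape. The dependence on dimension reflects a classical fact: a time-changed Brownian motion can explode only in dimension three or more. The two-input threshold is a further effect, caused by sampling. To identify the limit law there we use Kurtz's occupation-measure method [11].

### B. Preliminaries

Limits are taken along a sequence $(h,\sigma)\to(0,0)$, with the plant, reference and initial conditions fixed. We put
$$t_k=kh,\qquad \kappa=h/\sigma^2,\qquad \varepsilon=h/\sigma,\qquad \ell=\log(1/h).$$
We write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, and $\Delta$ is the Laplacian. The notation $X=O_{\mathbb P}(r)$ means that $X/r$ is bounded in probability. Expectation given the noise before step $k$ is $\mathbb E_k$. Positive constants $c,C$ do not depend on $h,\sigma,k$, and estimates are asserted for all sufficiently small $h$.

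## II. Feedback Linearization

Consider a smooth plant $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$, $q$ inputs, $q$ outputs and a well-defined vector relative degree $\gamma$. The vector $\xi(x)$ of outputs and their lower derivatives obeys
$$\dot\xi=A\xi+B\big(b_p(x)+A_p(x)u\big),$$
where $B^TB=I$ and the decoupling matrix $A_p(x)$ is invertible [12, Ch. 9].

Given a smooth reference $y_d$, let $\xi_d$ be the corresponding vector, and set $e=\xi-\xi_d$ and $v=y_d^{(\gamma)}+Ke$, with $A+BK$ Hurwitz. The exact tracking controller is $u^*(t,x)=A_p(x)^{-1}(v-b_p(x))$. Under any input,
$$\dot e=(A+BK)e+BA_p(x)\big(u-u^*(t,x)\big).\tag{1}$$
Let $x^\circ$ be the trajectory from $x_0$ under $u^*$. For a function $F(t,x)$ we write $F^\circ(t)=F(t,x^\circ(t))$.

## III. Adaptive Control

As in [1], the learned controller adds a linear combination of basis functions to a nominal controller:
$$\hat u(\theta,t,x)=u_m(x,v)+\sum_{i=1}^P\theta^i\psi_i(x,v).$$
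Let $\Psi(t,x)\in\mathbb R^{q\times P}$ have columns $\psi_i(x,v)$.

**Assumption 1.** The functions $u_m,\psi_i$ are smooth, and $\hat u(\theta^*,\cdot,\cdot)=u^*$ for some $\theta^*$.

**Assumption 2.** The trajectory $x^\circ$ exists on $[0,T]$, and $\Psi^\circ$ has rank $q$ there.

Both assumptions hold throughout. The rank condition says that the parameters can move the input in every direction. With $\phi=\theta-\theta^*$ we have $\hat u=u^*+\Psi\phi$. Fix $T'>T$ and $\delta_0>0$ such that $\Psi$ has rank $q$ on the tube $\{0\le t\le T',\ |x-x^\circ(t)|\le2\delta_0\}$. On this tube define
$$\Lambda=(\Psi\Psi^T)^{-1}\Psi,\qquad Q=I-\Psi^T\Lambda,\qquad G=A_p\Psi\Psi^T.$$
Here $Q$ is the orthogonal projection onto $\ker\Psi$, and $G$ is invertible.

### A. Idealized continuous-time behavior

The scheme of [1] is designed to imitate the gradient flow
$$\dot x=f+g(u^*+\Psi\phi),\qquad \dot\phi=-W^TW\phi,\qquad W=A_p\Psi.\tag{2}$$
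For small noise a different motion appears, namely Kato's parallel transport [13] along $\ker\Psi^\circ$:
$$\dot\nu^\circ=\dot Q^\circ\nu^\circ,\qquad \nu^\circ(0)=\nu_0:=Q^\circ(0)\phi_0.\tag{3}$$
Put $\beta(t)=\dot\Lambda^\circ(t)\nu^\circ(t)$. This is the rate at which parameter error hidden in the kernel becomes visible.

**Lemma 1.** *We have $\Psi^\circ\nu^\circ=0$ and $|\nu^\circ|\equiv|\nu_0|$. Moreover, $\beta$ vanishes on $[0,t]$ if and only if $\Psi^\circ(s)\nu_0=0$ for all $s\le t$.*

### B. Sampled-data parameter updates

Let $z_k$ be independent standard Gaussian vectors in $\mathbb R^q$. A subscript $k$ denotes evaluation at $(t_k,x(t_k))$. The scheme of [1] holds the input $u_k$ on $[t_k,t_{k+1})$, where
$$u_k=u_k^*+\Psi_k\phi_k+\sigma z_k,\qquad \phi_{k+1}=\phi_k-\varepsilon R_k\Psi_k^Tz_k,\tag{4}$$
$$R_k=\tfrac12\left|h^{-1}(e_{k+1}-e_k)-(A+BK)e_k\right|^2.$$
We write $u(t),\phi(t)$ for the piecewise constant signals. For comparison we record the standard averaging statement.

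**Lemma 2.** *If $\kappa\to0$ and the solution of (2) exists on $[0,T]$, then $(x,\phi)$ converges to it uniformly on $[0,T]$, in probability.*

From now on $\kappa\to\infty$. Split the parameter error into its visible and hidden parts,
$$\phi_k=\Psi_k^Ta_k+\nu_k,\qquad a_k=\Lambda_k\phi_k\in\mathbb R^q,\qquad \nu_k=Q_k\phi_k,$$
and put
$$m_k=1+|a_k|,\qquad Z_k=1+|z_k|,\qquad \omega_k=|a_k|+\sigma+|x_k-x^\circ(t_k)|.$$
Fix $M\ge1$, and let $\tau$ be the first $k$ at which one of the following fails:
$$t_k\le T,\quad |z_j|\le\ell\ \ (j<k),\quad |x_k-x^\circ(t_k)|\le\delta_0,\quad |\nu_k|\le(1+|\nu_0|)m_k,\quad \varepsilon m_k\le M.\tag{5}$$
Constants may depend on $M$ unless we say otherwise.

**Lemma 3.** *If $k<\tau$ and $|z_k|\le\ell$, then*
$$a_{k+1}=a_k-\tfrac\varepsilon2|G_ka_k|^2z_k+h\big(\dot\Lambda^\circ(t_k)\nu_k+d_k'\big),\qquad \nu_{k+1}=\nu_k+h\big(\dot Q^\circ(t_k)\nu_k+d_k''\big),\tag{6}$$
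*where $|d_k'|+|d_k''|\le Cm_k\omega_kZ_k^3$.*

Thus the visible error takes isotropic random steps, regardless of the decoupling matrix and the basis.

### C. Convergence analysis

Define the *breakdown time*
$$T_\delta=\inf\{t_k:|u_k|\ge\delta/h\}.$$
By (1), such an input applied near $x^\circ$ moves the tracking error by an amount of order one within a single sampling period.

**Theorem 1 (tracking without learning).** *Let $\kappa\to\infty$. Suppose that $q=1$ and $h/\sigma\to0$, or that $q=2$ and $\kappa/\ell^3\to0$. Then, for each $\delta>0$, with probability tending to one the solution exists on $[0,T]$ and $T_\delta>T$. Furthermore,*
$$\sup_{t\le T}|x(t)-x^\circ(t)|+\int_0^T|u(t)-u^*(t,x(t))|\,dt=O_{\mathbb P}(\kappa^{-1/3}),$$
*and $\int_0^T|\phi-\nu^\circ|^2dt\to0$ in probability.*

The tracking error therefore converges to $\exp((A+BK)t)e_0$, without the adaptation transient of (2). In contrast, the limiting parameter error has constant norm, even under persistent excitation.

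**Theorem 2 (immediate breakdown).** *Let $\kappa\to\infty$ and $a_0\ne0$. Suppose that $q\ge3$, or that $q=1$ and $h/\sigma\to\infty$. Then $T_\delta\to0$ in probability for all sufficiently small $\delta>0$.*

The condition $a_0\neq0$ says that the initial controller is not already correct at the initial state. For two inputs we need the planar operator
$$\mathcal L=\tfrac18|G\zeta|^4\Delta+\beta\cdot\nabla.$$

**Lemma 4.** *For invertible $G\in\mathbb R^{2\times2}$ and $\beta\in\mathbb R^2$, there is a unique probability measure $\pi$ with $\int\mathcal LV\,d\pi=0$ for all $V\in C_c^\infty(\mathbb R^2)$. The number*
$$\Gamma(G,\beta)=\int\mathcal L\log\langle\zeta\rangle\,d\pi$$
*is continuous in $(G,\beta)$. It is zero if $\beta=0$ and positive otherwise.*

**Theorem 3 (two inputs).** *Let $q=2$ and $\kappa^{1/3}/\ell\to\lambda\in(0,\infty]$. For $0<t<T$ put $I(t)=\int_0^t\Gamma(G^\circ(s),\beta(s))\,ds$. For all sufficiently small $\delta>0$:*

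1. *If $\lambda<\infty$, then $\mathbb P(T_\delta>t)\to\exp(-2\lambda I(t))$.*
2. *If $\lambda=\infty$, $a_0\ne0$ and $I(t)>0$, then $\mathbb P(T_\delta>t)\to0$.*

By Lemmas 1 and 4, $I(t)>0$ whenever $\nu_0\ne0$ and $\int_0^t(W^\circ)^TW^\circ ds$ is positive definite. The excitation which makes (2) converge thus causes breakdown here.

The following heuristic explains the thresholds. Drift and noise in (6) balance at $|a|\approx\kappa^{-1/3}$, and the walk leaves this region about $\kappa^{1/3}$ times per unit time. It runs away if it reaches $|a|\approx1/\varepsilon$. One excursion gets that far with probability of order $\varepsilon\kappa^{-1/3}$ on the line, $1/\ell$ in the plane, and one in higher dimensions.

### D. Signs, baselines and scope

The proofs of Theorems 1–3 use the probing term in $u_k$ only through upper bounds. The theorems therefore remain true if the sign of the update is reversed, or if the noise is never applied to the plant. The tracking in Theorem 1 does not come from gradient information.

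Our results concern finite horizons, exact measurements and the update without a baseline, which is the one analyzed in [1]. A baseline changes the set on which the variance vanishes and needs a separate analysis. We do not treat the windows $\sigma^2\asymp h$ and, for $q=1$, $\sigma\asymp h$.

## IV. Example

Consider a fully actuated pendulum with $q$ links, with the joint angles as outputs. Its inverse dynamics are linear in finitely many inertial parameters. Include the corresponding regressors in the basis, so that Assumption 1 holds. Add Gaussian radial basis functions of a common width in every input channel, which gives Assumption 2.

Suppose two centers satisfy $(c_1-c_2)^T\dot x^\circ(0)\ne0$. The ratio of these two Gaussians then has nonzero derivative along $x^\circ$ at time zero, so $\dot\Psi^\circ(0)Q^\circ(0)\ne0$. Hence $a_0\neq0$ and $\beta(0)\ne0$ for almost every $\theta_0$. The flow (2) exists on $[0,T]$ by (1), because $\int|W\phi|^2dt\le|\phi_0|^2/2$. Our results give these limits:

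| $\sigma^2$ | Single pendulum | Double pendulum | Triple pendulum |
|---|---|---|---|
| $h\ell$ | flow (2) | flow (2) | flow (2) |
| $h/\ell$ | exact tracking | exact tracking | immediate breakdown |
| $h/\ell^3$ | exact tracking | random breakdown time | immediate breakdown |
| $h/\ell^4$ | exact tracking | immediate breakdown | immediate breakdown |
| $h^3$ | immediate breakdown | immediate breakdown | immediate breakdown |

## V. Conclusion

When the probing variance is small compared with the sampling period, the policy-gradient update becomes a random search whose dimension is the number of inputs. For one or two inputs this search reproduces the exact linearizing controller without identifying it, down to the thresholds found above. For three or more it fails at once. Good tracking on a single or double pendulum in this regime is therefore not evidence that the scheme learns, or that it will work on a larger system.

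## Appendix

Except in Lemma 2, we have $\kappa\to\infty$, so $\sigma\le\sqrt h$ and $\sigma\ell\to0$. The event $\Omega=\{|z_k|\le\ell\text{ whenever }t_k\le T'\}$ has probability tending to one.

### A. Auxiliary Lemmas

**Lemma 5.** *There are $\delta_1,C>0$, independent of $M$, with the following property. Suppose $t_{k+1}\le T'$, $|x_k-x^\circ(t_k)|\le\delta_0$, $|z_k|\le\ell$ and $hm_k\le\delta_1$. Then the solution stays in the tube on $[t_k,t_{k+1}]$, and there*
$$|x(t)-x_k|\le Chm_k,\qquad |u_k-u^*(t,x(t))|\le C(|a_k|+\sigma|z_k|+hm_k).$$
*Moreover, $R_k=\frac12|BG_ka_k+\rho_k|^2$ with $|\rho_k|\le C(\sigma|z_k|+hm_k^2)$.*

*Proof.* Since $u_k=u_k^*+\Psi_k\Psi_k^Ta_k+\sigma z_k$, the speed of the state in the tube is at most $Cm_k$. For small $\delta_1$ this gives the first assertions. The right side of (1) then varies by at most $Chm_k^2$ over the period. At $t_k$ it equals $(A+BK)e_k+BG_ka_k+\sigma BA_p(x_k)z_k$. ∎

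**Lemma 6.** *Let $z$ be standard Gaussian in $\mathbb R^q$, $N=\langle\zeta\rangle$ and $s\ge0$.*

- *(a) If $0\le p<q$, then $\mathbb E\langle\zeta+sz\rangle^{-p}\le CN^{-p}$.*
- *(b) $\mathbb E\langle\zeta+sz\rangle^{-q-2}\le C(N^{-q-2}+sN^{-q-1})$.*
- *(c) If $s\le C'N$, then $\mathbb P(N/2\le\langle\zeta+sz\rangle\le3N/2)\ge c$, with $c$ depending on $C'$.*

*Proof.* The function $\langle\cdot\rangle$ is 1-Lipschitz, which gives (c). On $\{w:\langle w\rangle<N/2\}$ we have $|w-\zeta|>N/2$. There the density of $\zeta+sz$ is at most
$$Cs^{-q}e^{-N^2/(8s^2)}\le CN^{-q}\min(1,s/N).$$
Now use $\int_{|w|\le N}\langle w\rangle^{-p}dw\le CN^{q-p}$ and $\int\langle w\rangle^{-q-2}dw<\infty$. On the complementary set both bounds are immediate. ∎

### B. Proofs of Lemmas 1–3

*Lemma 1.* We omit the superscript $\circ$. Differentiating $Q^2=Q$ gives $Q\dot Q=\dot Q(I-Q)$ and $Q\dot QQ=0$. Hence $w=(I-Q)\nu$ solves $\dot w=-\dot Qw$ with $w(0)=0$, so $Q\nu=\nu$. Then $\frac d{dt}|\nu|^2=2\nu^TQ\dot QQ\nu=0$.

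Since $\Lambda\nu=0$, we also have $\dot\nu=-\Psi^T\beta$. So $\beta$ vanishes on $[0,t]$ exactly when $\nu$ is constant there, and in that case $\Psi\nu_0=0$. Conversely, if $\Psi\nu_0=0$ on $[0,t]$, then $\dot Q\nu_0=0$ and the constant $\nu_0$ solves (3). ∎

*Lemma 2.* Work on $\Omega$, and stop when $(x,\phi)$ leaves the unit neighborhood of the solution of (2). Expanding (1) over one period gives
$$R_k=\tfrac12|W_k\phi_k|^2+\sigma\phi_k^TW_k^TA_p(x_k)z_k+O((\sigma^2+h)Z_k^4).$$
In (4), the first two terms contribute $-hW_k^TW_k\phi_k$ plus a martingale difference of variance $O(h\kappa+h^2)$. The remainder contributes $O(h(\sigma+\varepsilon)Z_k^5)$. The state increment differs from the Euler step of (2) by $O(h(\sigma+h)Z_k^2)$. By Doob's and Markov's inequalities, the accumulated errors tend to zero uniformly in probability. Gronwall's inequality gives the claim and removes the stopping. ∎

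*Lemma 3.* We have $hm_k\le M\sigma$, so Lemma 5 applies and $|\rho_k|\le C\sigma m_kZ_k$. Therefore
$$\varepsilon\left|R_k-\tfrac12|G_ka_k|^2\right|\le Chm_k(|a_k|+\sigma m_k)Z_k^2\le Chm_k\omega_kZ_k^2.\tag{7}$$
By (4), $\Lambda_k\phi_{k+1}=a_k-\varepsilon R_kz_k$ and $Q_k\phi_{k+1}=\nu_k$. With (7) and $\varepsilon|a_k|\le M$, this gives $|\phi_{k+1}-\nu_k|\le C\omega_kZ_k^3$.

For $F\in\{\Lambda,Q\}$ let $D=(F_{k+1}-F_k)/h$. This is the average over the period of
$$\partial_tF+\partial_xF\,(f+gu^*)+\partial_xF\,g\,(u_k-u^*).$$
By Lemma 5, $\|D\|\le Cm_k$ and $\|D-\dot F^\circ(t_k)\|\le C\omega_kZ_k$. Since $|\nu_k|\le Cm_k$,
$$|D\phi_{k+1}-\dot F^\circ(t_k)\nu_k|\le Cm_k\omega_kZ_k^3.$$
Now use $F_{k+1}\phi_{k+1}=F_k\phi_{k+1}+hD\phi_{k+1}$ and (7). ∎

### C. Drift and Exit Estimates

To keep the steps exactly Gaussian, we modify the process off $\Omega$. If $k<\tau$ and $|z_k|>\ell$, we define $a_{k+1},\nu_{k+1}$ by (6) with $d_k'=d_k''=0$. On that period we freeze $x-x^\circ$ and put $u=u^*$. Then $\tau=k+1$, so the modified process is never continued.

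Set
$$r=\kappa^{-1/3},\qquad\eta=h/r=(\varepsilon r)^2,\qquad\zeta_k=a_k/r,\qquad N_k=\langle\zeta_k\rangle.$$
Note that $rN_k\le m_k\le2N_k$. For $k<\tau$ we have $\sqrt\eta N_k\le M$, and Lemma 3 gives
$$\zeta_{k+1}=\zeta_k-s_kz_k+\eta d_k,\qquad s_k=\tfrac12\sqrt\eta\,|G_k\zeta_k|^2,\qquad |d_k|+h^{-1}|\nu_{k+1}-\nu_k|\le Cm_k^2Z_k^3,\tag{8}$$
where $d_k=\dot\Lambda^\circ(t_k)\nu_k+d'_k$. In particular,
$$s_k\le CN_k,\qquad \eta|d_k|\le CZ_k^3,\qquad \eta(cN_k^4-C)\le s_k^2\le C\eta N_k^4.$$
Write $\mathsf D_kV=\mathbb E_kV(\zeta_{k+1})-V(\zeta_k)$. The function $N=\langle\zeta\rangle$ satisfies
$$\Delta N^p=p(p+q-2)N^{p-2}-p(p-2)N^{p-4}.\tag{9}$$

**Lemma 7.** *Let $k<\tau$ and $0\le p<q$. If $V\in C^2$ has bounded second derivatives and $|\nabla V|\le C'N^{-p}$, then*
$$\mathsf D_kV=\int_0^{s_k}s\,\mathbb E_k\Delta V(\zeta_k+sz_k)\,ds+O(C'\eta N_k^{2-p}).$$
*Also $\mathbb E_k[Z_k^3N_{k+1}^{-p}]\le CN_k^{-p}$.*

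*Proof.* Put $\tilde\zeta=\zeta_k-s_kz_k$. By the heat equation, the integral equals $\mathbb E_kV(\tilde\zeta)-V(\zeta_k)$. For $|w|\le\eta|d_k|$,
$$\langle\tilde\zeta+w\rangle^{-p}\le(1+|w|)^p\langle\tilde\zeta\rangle^{-p}\le CZ_k^{3p}\langle\tilde\zeta\rangle^{-p}.$$
Hölder's inequality and Lemma 6(a), with an exponent between $p$ and $q$, give $\mathbb E_k[Z_k^{3+3p}\langle\tilde\zeta\rangle^{-p}]\le CN_k^{-p}$. Both claims follow, the first by the mean value theorem and (8). ∎

**Lemma 8.** *Let $k<\tau$, $L\ge e$ and $N_k\le L$. The following hold with constants independent of $L$.*

*(a) If $q=1$ and $V=L\log(1+N/L)+N^{1/2}$, then*
$$\mathsf D_kV\le\eta\big(C-cN_k^{5/2}-cN_k^4/L+C\sqrt\eta N_k^4\big).$$

*(b) If $q=2$, $H=\log L$ and $V=H(1-N^{-1/H})+1-N^{-1/2}$, then*
$$\mathsf D_kV\le\eta\big(C-cN_k^{3/2}-cN_k^2/H+C\sqrt\eta N_k^3\big).$$

*In both cases $0\le V\le CN$.*

*Proof.* In (a), the identities $N'^2=1-N^{-2}$ and $N''=N^{-3}$ give
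$$|V'|\le C,\qquad V''\le-L(L+N)^{-2}-\tfrac14N^{-3/2}+CN^{-3}.$$
In (b), differentiation and (9) give
$$|\nabla V|\le C/N,\qquad\Delta V\le-H^{-1}N^{-2-1/H}-\tfrac14N^{-5/2}+CN^{-4},$$
and $N_k^{-1/H}\ge1/e$.

Apply Lemma 7 with $p=q-1$. Use Lemma 6(c) on the negative terms and Lemma 6(b) on the positive term. Apart from the displayed terms, this leaves $C\eta N_k^2$ in (a) and $C\eta N_k$ in (b). These are absorbed by $\eta(C-cN_k^{5/2})$ and $\eta(C-cN_k^{3/2})$ respectively. ∎

**Lemma 9.** *For $k\le\tau$,*
$$\sup_{t\le t_k}|x-x^\circ|+\int_0^{t_k}|u-u^*|\,dt\le Crh\sum_{j<k}N_j.\tag{10}$$
*If a stopping time $\tau'\le\tau$ satisfies*
$$\mathbb E\,h\sum_{k<\tau'}N_k^{3/2}\le C,\qquad\mathbb E\,h\sum_{k<\tau'}|a_k|^2\to0,\tag{11}$$
*then $\mathbb E\,h\sum_{k<\tau'}\omega_k\to0$ and $\mathbb E\max_{k\le\tau'}|\nu_k-\nu^\circ(t_k)|\to0$.*

*Proof.* Since $\sigma\ell=\sqrt h\,\ell r^{3/2}\le r$, Lemma 5 bounds $|u-u^*|$ by $CrN_j$ on period $j$. Gronwall's inequality gives (10).

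Next,
$$m_k\omega_k\le C\big(|a_k|+|a_k|^2+\sigma+|x_k-x^\circ(t_k)|\big).$$
As $Z_k$ is independent of the past, (10) and (11) imply $\mathbb E\,h\sum_{k<\tau'}m_k\omega_kZ_k^3\to0$. The recursion for $\nu_k$ in (6) is thus Euler's method for (3) with a total perturbation tending to zero in mean. Apply the discrete Gronwall inequality. ∎

Finally, let
$$\mathcal A=\Omega\cap\{t_\tau\le T,\ |x_\tau-x^\circ(t_\tau)|\le\delta_0/2,\ |\nu_\tau|\le(1+|\nu_0|)m_\tau\}.$$
On $\mathcal A$ it is the last condition of (5) that fails, so $\varepsilon m_\tau>M$.

**Lemma 10.** *Suppose that $a_0\ne0$ or $\varepsilon\to0$. There are $\delta,C_0>0$, independent of $M$, such that*
$$\mathbb P(\mathcal A,\ T_\delta>t_\tau+C_0h\ell)\le C_0/M.$$

*Proof.* All constants in this proof are independent of $M$. On $\mathcal A$ we have $|a_\tau|\ge|a_0|$, and also $|a_\tau|\ge1$ if $\varepsilon\to0$. Hence
$$|a_\tau|\ge c,\qquad \varepsilon|a_\tau|\ge cM,\qquad |\phi_\tau|\le\Theta|a_\tau|,$$
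for a constant $\Theta$ which we take to be at least $8\sup\|\Psi\|$, the supremum being over the tube.

Consider a step on $\Omega$ with $|x_k-x^\circ(t_k)|\le\delta_0$, $|\phi_k|\le\Theta|a_k|$ and $c\le|a_k|\le\delta_2/h$. If the constant $\delta_2$ is small, Lemma 5 gives $|\rho_k|\le\frac12|G_ka_k|$ and $\|\Lambda_{k+1}\Psi_k^T-I\|\le\frac12$. So $w=\varepsilon R_kz_k$ satisfies
$$|w|\ge c\varepsilon|a_k|^2|z_k|,\qquad |a_{k+1}|=|\Lambda_{k+1}(\phi_k-\Psi_k^Tw)|\ge\tfrac12|w|-C|a_k|.$$
If $|z_k|\ge C_1/(\varepsilon|a_k|)$ with $C_1$ large, it follows that
$$|a_{k+1}|\ge|w|/4\ge2|a_k|,\qquad|\phi_{k+1}|\le\Theta|a_k|+\Theta|w|/8\le\Theta|a_{k+1}|.$$

Except with probability $C/M$, we have $|z_{\tau+j}|\ge C_12^{-j}/(cM)$ for all $j\ge0$. The argument can then be repeated until $|a_k|>\delta_2/h$, which takes at most $C\ell$ steps. By the doubling, $x-x^\circ$ changes by at most $C(h\ell+\delta_2)\le\delta_0/2$ during these steps, so the condition on the state persists. At the final step, $|u_k|\ge c|a_k|-C\ge\delta/h$. ∎

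### D. Proof of Theorem 1

In both cases $\varepsilon\to0$. Take $M=1$ and $V$ from Lemma 8, with

- $L=\varepsilon^{-1/2}/r$ and $H=1$ if $q=1$;
- $H=\min(r^{-3/2},\ell/4)$ and $L=e^H$ if $q=2$.

These choices give
$$\sqrt\eta\,LH\to0,\qquad r^2H\to0,\qquad r\inf_{N\ge L}V\to\infty.\tag{12}$$
For $q=1$, this follows from $\sqrt\eta L=\sqrt\varepsilon$ and $\inf_{N\ge L}V\ge L\log2$. For $q=2$, the hypothesis is $r\ell\to\infty$. Hence $\sqrt\eta LH\le h^{1/4}\ell^{3/2}$ and $rH\to\infty$, while $\inf_{N\ge L}V\ge(1-1/e)H$.

Let $\tau'$ be the smaller of $\tau$ and the first $k$ with $N_k>L$. By Lemma 8 and (12),
$$\mathsf D_kV\le\eta(C-cN_k^{3/2}-cN_k^2/H)\qquad(k<\tau').$$
Both $V(\zeta_0)$ and $\eta\tau'$ are at most $C/r$. Summing and multiplying by $r$ gives
$$r\,\mathbb EV(\zeta_{\tau'})+c\,\mathbb E\,h\sum_{k<\tau'}(N_k^{3/2}+N_k^2/H)\le C.$$
By (12), this implies (11) and $\mathbb P(N_{\tau'}>L)\to0$.

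When $N_{\tau'}\le L$ we have $\varepsilon m_{\tau'}\le\varepsilon+\sqrt\eta L\le1$. By Lemma 9, the conditions on $x$ and $\nu$ in (5) also hold at $\tau'$ with probability tending to one. Hence $\mathbb P(t_{\tau'}>T)\to1$. On this event and $\Omega$, we have $h|u_k|\le C\sigma$ whenever $t_k\le T$. The remaining claims follow from Lemma 9, (11) and $\phi_k=\Psi_k^Ta_k+\nu_k$. ∎

### E. Proof of Theorem 2

We show that $\mathbb P(\mathcal A)\to1$ and $t_\tau\to0$ in probability for each fixed $M$. Lemma 10, followed by $M\to\infty$, then proves the theorem. If $\varepsilon\to\infty$ we have $\tau=0$, which settles $q=1$.

Let $q\ge3$. By (9), $\Delta N^{-1/2}\le-\frac14N^{-5/2}$. Lemma 7 with $p=3/2$ and Lemma 6(c) give $\mathsf D_kN^{-1/2}\le-c\eta N_k^{3/2}$ once $N_k$ exceeds a constant. To control the hidden error at the same time, put
$$D_k=\eta\sum_{j<k}N_j^2Z_j^3,\qquad Y_k=(1+c_1D_k)N_k^{-1/2}.$$
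Let $\tau'$ be the smaller of $\tau$ and the first $k$ with $Y_k\ge r^{1/4}$. For $k<\tau'$ we have $N_k>r^{-1/2}$. The last claim of Lemma 7 then gives
$$\mathbb E_kY_{k+1}\le Y_k-c\eta N_k^{3/2}+c_1C\eta N_k^{3/2}\le Y_k-\tfrac c2\eta N_k^{3/2},$$
if $c_1$ is a small constant. Since $Y_0\le(r/|a_0|)^{1/2}$, optional stopping yields
$$\mathbb P(Y_{\tau'}\ge r^{1/4})\le Cr^{1/4},\qquad\mathbb E\,h\sum_{k<\tau'}N_k^{3/2}\le Cr^{3/2}.$$

So with probability tending to one, $\tau'=\tau$ and $Y_\tau<1$. Also $\mathbb Et_{\tau'}\to0$, and $x_\tau-x^\circ(t_\tau)\to0$ in probability by (10). Finally, (8) gives
$$|\nu_{\tau'}-\nu_0|\le Ch\sum_{j<\tau'}Z_j^3+Cr^3D_{\tau'}.$$
The first term has mean at most $C\,\mathbb Et_{\tau'}\to0$. When $Y_{\tau'}<1$, the second is at most $Cr^3N_{\tau'}\le Cr^2m_{\tau'}$. Thus $\mathbb P(\mathcal A)\to1$. ∎

### F. Proof of Lemma 4

In the plane $\Delta\log N=2N^{-4}$, so $\mathcal L\log N$ is bounded. By (9), $\mathcal LN^{-1/2}\ge cN^{3/2}-C$. Hence
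$$\mathcal L(\log N-N^{-1/2})\le C-cN^{3/2},$$
locally uniformly in $(G,\beta)$. The diffusion generated by $\mathcal L$ has smooth coefficients, and this bound prevents explosion. Its time-averaged laws have bounded $N^{3/2}$ moments. Any limit point is a solution $\pi$ with $\int N^{3/2}d\pi\le C$.

If $\beta=0$, then for any solution $|G\zeta|^4\pi$ is a nonnegative harmonic distribution, hence a constant. The constant is zero because $|\zeta|^{-4}$ is not integrable at the origin. So $\pi$ is the point mass at zero, and $\Gamma=0$.

Let $\beta\ne0$. Echeverría's theorem [14, Thm. 4.9.17] says here that a probability measure annihilating $\mathcal LC_c^\infty$ is the marginal of a stationary solution of the martingale problem. Thus the solutions are exactly the invariant laws. By elliptic regularity and the strong maximum principle, each has a density on $\mathbb R^2\setminus\{0\}$ which is either everywhere positive or zero. The latter is impossible, since the point mass at zero is not a solution. Two distinct invariant laws would give two mutually singular ones, the normalized positive and negative parts of their difference. This proves uniqueness. Uniqueness and the moment bound give the continuity of $\Gamma$ at every $(G,\beta)$.

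For positivity, put $U=\log N+N^{-1/2}$, so that $\mathcal LU>0$ wherever $U$ exceeds some $U_0$. Take a smooth convex nondecreasing $\Phi$ which vanishes below $U_0$ and eventually has slope one. Then $\mathcal L\Phi(U)\ge0$, with strict inequality for large $N$.

Up to an additive constant, $J=\Phi(U)-\log N$ equals $N^{-1/2}$ for large $N$. Remove that constant. For a smooth cutoff $\chi$ equal to one near zero, $|\mathcal L(\chi(\zeta/j)J)|\le CN^{3/2}$ uniformly in $j\ge1$. Dominated convergence gives $\int\mathcal LJ\,d\pi=0$. Therefore $\Gamma=\int\mathcal L\Phi(U)\,d\pi>0$. ∎

### G. Proof of Theorem 3

Fix $M$, and note that $r\ell\to1/\lambda<\infty$. If $\varepsilon m_0>M$, then $\tau=0$ and all sums below are empty. For small $h$ this can occur only when $\lambda=\infty$. In the estimates we may therefore assume $\tau\ge1$, so that $\varepsilon\le M$ and $\sqrt\eta\le C/\ell$.

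Put $Z_*=\max_{t_k\le T}Z_k$, which satisfies $\mathbb EZ_*^j\le C\ell^{j/2}$ for $j\le3$. By (8),
$$N_k\le C\eta^{-1/2}Z_*+CZ_*^3\qquad(k\le\tau).\tag{13}$$

*Step 1: occupation bounds.* Since $\Delta N\ge1/N$, Lemma 7 with $p=0$ and Lemma 6(c) give $\mathsf D_kN\ge\eta(cN_k^3-C)$. Sum, multiply by $\sqrt\eta$ and use (13) to obtain
$$\mathbb E\sum_{k<\tau}(\sqrt\eta N_k)^3\le C\sqrt\eta\,\mathbb EN_\tau+C\varepsilon\le C\sqrt\ell.\tag{14}$$
For $k<\tau$ we have $N_k\le Mh^{-1/2}\le e^\ell$, so Lemma 8(b) applies with $H=\ell$. With (14) it gives
$$\mathbb E\,h\sum_{k<\tau}(N_k^{3/2}+N_k^2/\ell)\le C+Cr\sqrt\ell\le C.$$
Since $r^2\ell\to0$, condition (11) holds for $\tau$. Lemma 9 now shows that
$$\mathbb P(\{t_\tau\le T\}\setminus\mathcal A)\to0.\tag{15}$$

*Step 2: averaging.* Define measures on $[0,T]\times\mathbb R^2$ by
$$\mu_h(F)=\mathbb E\,h\sum_{k<\tau}F(t_k,\zeta_k).$$
They are tight by (11). Pass to a subsequence along which they converge weakly and $\mathbb P(t_\tau>t)$ converges for almost every $t$ to a nonincreasing function $S(t)$. The limit measure has the form $S(t)\,dt\,\pi_t(d\zeta)$, where each $\pi_t$ is a probability measure.

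Let $\mathcal L_t$ have coefficients $G^\circ(t),\beta(t)$, and put $k(t)=\min(\tau,\lfloor t/h\rfloor)$. We claim that, for $V\in C_c^\infty$ and for $V=\log N$,
$$r\,\mathbb E[V(\zeta_{k(t)})-V(\zeta_0)]\to\int_0^tS(s)\int\mathcal L_sV\,d\pi_s\,ds.\tag{16}$$
The function $\mathcal L_tV$ is bounded and continuous in $(t,\zeta)$. It therefore suffices to show that
$$r\,\mathbb E\sum_{k<\tau}|\mathsf D_kV-\eta\mathcal L_{t_k}V(\zeta_k)|\to0.$$

Fix a level $\bar N$. When $N_k\le\bar N$, Taylor's formula and Lemma 3 bound the summand by
$$C_{\bar N}\,\eta\big(\sqrt\eta+\omega_k+|\nu_k-\nu^\circ(t_k)|\big).$$
These terms contribute $o(1)$ by Lemma 9. When $N_k>\bar N$, use $|\nabla V|\le C/N$ and $|\Delta V|\le CN^{-4}$. Lemmas 7 and 6(b) bound the summand by $C\eta N_k+C(\sqrt\eta N_k)^3$. By (11) and (14), these terms contribute at most $C\bar N^{-1/2}+Cr\sqrt\ell$. Letting $h\to0$ and then $\bar N\to\infty$ proves (16).

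For $V\in C_c^\infty$ the left side of (16) tends to zero. Using a countable dense family of such $V$, we conclude that $\pi_t$ is the measure of Lemma 4 for almost every $t$ with $S(t)>0$. For $V=\log N$, the right side of (16) is therefore $\int_0^tS\,dI$.

*Step 3: the exit time.* If $\lambda=\infty$, then $r\ell\to0$. By (13), the left side of (16) with $V=\log N$ tends to zero, so $\int_0^tS\,dI=0$. Since $S$ is monotone and $I$ is continuous, $\mathbb P(t_\tau>t)\to0$ whenever $I(t)>0$.

If $\lambda<\infty$, then $\varepsilon\to0$, $r\log N_0\to0$ and $r\log\eta^{-1/2}\to1/(2\lambda)$. On $\mathcal A$ we have $N_\tau\ge\frac12M\eta^{-1/2}$. With (13) and (15), this gives
$$r\,\mathbb E[\log N_\tau;\ t_\tau\le t]\to\frac{1-S(t)}{2\lambda}$$
for almost every $t$. By (11), the remaining part $r\,\mathbb E[\log N_{k(t)};\ t_\tau>t]$ tends to zero in $L^1(dt)$. Hence
$$1-S(t)=2\lambda\int_0^tS\,dI$$
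almost everywhere, and so $S=\exp(-2\lambda I)$. This limit is continuous and does not depend on the subsequence. Thus $\mathbb P(t_\tau>t)\to\exp(-2\lambda I(t))$ for every $0<t<T$.

*Step 4: the breakdown time.* On $\Omega$ we have $h|u_k|\le C\sigma$ for $k<\tau$, so $T_\delta\ge t_\tau$. By (15) and Lemma 10, for $t'<t$,
$$\mathbb P(t_\tau>t)-o(1)\le\mathbb P(T_\delta>t)\le\mathbb P(t_\tau>t')+C_0/M+o(1).$$
The limits in Step 3 do not depend on $M$. Let $h\to0$, then $t'\uparrow t$ and $M\to\infty$. ∎
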